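# Approximating every eigenvalue of a sparse graph in subquadratic time using filtered random signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering by graph filtering needs the $k$-th Laplacian eigenvalue as its cut-off. Fast estimates of the spectral density misplace the index $k$, and the known way of getting it right costs as much as writing down $k$ eigenvectors. We show that one can do better. For any connected weighted graph with $N$ nodes and $|\mathcal E|$ edges, a randomized algorithm returns each of $\lambda_1,\dots,\lambda_k$ within a factor $1\pm\varepsilon$ using $\tilde O(|\mathcal E|+K\min\{k,K^{1-c\varepsilon}\})$ arithmetic operations. Here $K=\sum_i e^{-\lambda_i/\lambda_k}\le N$, the constant $c>0$ is absolute, and $\tilde O$ hides powers of $1/\varepsilon$ and of the logarithms of $N$ and of the weight range. For fixed $\varepsilon$, the whole spectrum of any sparse graph is thus approximated in truly subquadratic time. The cost is nearly linear when $K\le\sqrt{|\mathcal E|}$. A variant is nearly linear for all $k$ under fixed-dimensional bounds on volume growth and on the heat kernel.

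**Index terms:** Laplacian spectrum, eigenvalue counting, graph filtering, spectral clustering

## 1. Introduction

Spectral clustering embeds a graph using the first $k$ eigenvectors of its Laplacian. Tremblay, Puy, Borgnat, Gribonval and Vandergheynst [1] showed that $O(\log N)$ low-pass filtered random signals recover the distances of this embedding. Their filter, however, is parametrized by $\lambda_k$, and they left open the cost of estimating it.

The usual estimate counts the eigenvalues below a trial cut-off by filtering more random signals [2, 3, 4]. With $\eta$ Gaussian signals, a count equal to $k$ has standard deviation $\sqrt{2k/\eta}$. An error of one can move the cut-off to the wrong side of an eigenvalue, so an exact count needs $\eta\gtrsim k$. Other fast methods approximate the spectral distribution [5] or its histogram [6], and also tolerate errors in the index.

To our knowledge, the best general bound for approximating $\lambda_k$ itself within $1\pm\varepsilon$ is $\tilde O(|\mathcal E|+Nk)$ (see the discussion in [7]). This is quadratic for the whole spectrum. There is also a real obstacle: finding the rank of a general matrix of rank about $k$ requires $\Omega(k)$ matrix-vector products [8].

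We show that graphs escape this obstacle. With no eigengap assumption, we approximate the first $k$ eigenvalues in time
$$\tilde O\big(|\mathcal E|+K\min\{k,K^{1-c\varepsilon}\}\big),\qquad K=\sum_{i=1}^N e^{-\lambda_i/\lambda_k}.\tag{1}$$
Up to the hidden factors, this never exceeds the previous bound, and it is at most $\tilde O(|\mathcal E|+N^{2-c\varepsilon})$. The method filters *sparse* random signals and takes a median at every node. This estimator is accurate for matrices with nearly sparse rows. We prove that a suitable sharp filter has such rows even on expanders, where it reaches the whole graph. We also shrink the problem to about $K$ nodes beforehand.

Several ingredients have precedents. The nodewise median is the CountSketch estimate [9] of a diagonal entry. Diagonal estimation and probing [10, 11] exploit the decay of matrix functions with graph distance [12], and sparse matrix functions can be recovered by compressed sensing [13]. Li and Sachdeva [14] combine CountSketch with $\ell_1$ bounds to estimate effective resistances in expanders. Our reduction uses node sampling as in [15] and path sampling as in [16, 17].

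Section 2 fixes notation and lists the results we rely on. Section 3 analyses the estimator, the filter and the reduction. Section 4 gives the algorithm and proves the two main theorems. Section 5 draws consequences for clustering and for general sparse matrices, and Section 6 concludes.

## 2. Background

### 2.1. The graph spectrum

Let $\mathcal G$ be a connected undirected weighted graph with $N\ge2$ nodes, edge set $\mathcal E$ and Laplacian $L$. Given a positive diagonal matrix $M$ of node masses, put
$$A=M^{-1/2}LM^{-1/2}.$$
This covers the combinatorial Laplacian ($M=I$) and the normalized one ($M$ the degree matrix). The eigenvalues of $A$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We write
$$\mathcal N(\lambda)=\#\{i:\lambda_i\le\lambda\},\qquad \Theta(\lambda)=\sum_i e^{-\lambda_i/\lambda}.$$
The heat trace $\Theta$ is increasing, with values in $[1,N]$.

Edge weights and masses lie in $[1/U,U]$, so that $(NU)^{-2}\le\lambda_2\le\lambda_N\le2NU^2$. Throughout, $\varepsilon\in(0,1]$ and
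$$\delta=\varepsilon/4,\qquad \gamma=\delta/1000,\qquad \ell=\ln(2NU/\varepsilon).$$
We count exact real arithmetic operations, and $\tilde O$ hides factors $(\ell/\varepsilon)^{O(1)}$. "With high probability" (w.h.p.) means with probability at least $1-e^{-\beta\ell}\ge 1-N^{-\beta}$, for any constant $\beta$ fixed in advance. The letter $C$ denotes a sufficiently large constant depending on $\beta$.

### 2.2. Nearly sparse matrices

The standard basis vectors are $e_v$, and $\|\cdot\|$ is the Euclidean or operator norm. Let $|X|$ be the entrywise absolute value of $X$, and let $\|X\|_{\rm abs}=\|\,|X|\,\|$. This norm is submultiplicative and at least $\|X\|$.

Let $\Delta_s(X)$ be the Frobenius distance from $X$ to the matrices with at most $s$ nonzero entries per row. Outside its $s$ largest entries, a vector $x$ has entries of modulus at most $\|x\|_1/s$, hence squared norm at most $\|x\|_1^2/s$. Summing over the rows of an $n\times n$ matrix gives
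$$\Delta_s(X)^2\le\frac{\|\,|X|\mathbf 1\|^2}{s}\le\frac{n\|X\|_{\rm abs}^2}{s}.\tag{2}$$

### 2.3. Fast graph filtering

Besides the Johnson–Lindenstrauss lemma and Chernoff bounds, we use four published results.

**(T1) Step polynomials** [18, Lemma 25 of the arXiv version]. There is an absolute constant $C_0\ge1$ with the following property. For $b\in(0,1]$ and $\omega\in(0,1/2)$, there is an efficiently computable polynomial $h_{b,\omega}$ of degree at most $C_0b^{-1}\ln(1/\omega)$ that maps $[-2,2]$ into $[0,1]$, is at most $\omega$ on $[-2,-b]$, and is at least $1-\omega$ on $[b,2]$.

**(T2) Approximate Schur complements** [19]. Consider a connected graph with $O(N)$ nodes and $O(|\mathcal E|)$ edges. Let $L'$ be the Schur complement of its Laplacian onto a given node set, and let $\alpha\in(0,1/2]$. In time $\tilde O(|\mathcal E|+N/\alpha^2)$ one obtains, w.h.p., a Laplacian $\tilde L$ with $\tilde O(N/\alpha^2)$ edges such that $(1-\alpha)L'\preceq\tilde L\preceq(1+\alpha)L'$.

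**(T3) Linear systems** [20]. For $\mu>0$, the matrix $\mu(A+\mu I)^{-1}$ can be applied to a unit vector with error $\omega\le 1/2$, w.h.p., in time $\tilde O(|\mathcal E|\ln(1/\omega))$. This amounts to solving a diagonally dominant system with matrix $L+\mu M$. We only use $|\ln\mu|=O(\ell)$.

**(T4) Matrix Bernstein inequality** [21]. Let $Y_i$ be independent centred symmetric matrices of size at most $N$. If $\|Y_i\|$ and $\|\sum_i\mathbb EY_i^2\|$ are all at most $\gamma^2/(C\ell)$, then $\|\sum_iY_i\|\le\gamma$ w.h.p.

We also need an elementary fact. A polynomial of degree $t$ bounded by $1$ on $[-1,1]$ has Chebyshev coefficients of modulus at most $2$. By the three-term recurrence, the monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Hence
$$\text{the monomial coefficients of such a polynomial have absolute sum at most }3^{t+1}.\tag{3}$$

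## 3. Accelerating eigenvalue counts

### 3.1. Filtering sparse random signals to estimate a trace

Let $F$ be an $n\times n$ matrix, $s\ge1$ an integer and $r\ge3$ an odd integer. In each round $j=1,\dots,r$, give every node $v$ a uniform colour $\pi_j(v)\in\{1,\dots,16s\}$ and a uniform sign $\sigma_j(v)$, all independently. Form one signal per round and colour:
$$x_{j,b}=\sum_{v:\ \pi_j(v)=b}\sigma_j(v)e_v .$$
Filter these $16sr$ signals by $F$, and let each node read the signal of its own colour:
$$\hat t=\sum_{u=1}^n\ \operatorname*{median}_{1\le j\le r}\ \sigma_j(u)\,\big(Fx_{j,\pi_j(u)}\big)_u.\tag{4}$$

**Proposition 1.** *If $\|F\|\le1$, then $\mathbb E\hat t=\operatorname{tr}F$ and*
$$\operatorname{Var}\hat t\le\frac rs\,\Delta_s(F)^2+n^3\,2^{-r/2}.$$

*Proof.* We have $\hat t-\operatorname{tr}F=\sum_u\xi_u$, where $\xi_u$ is the median over $j$ of
$$Z_{j,u}=\sigma_j(u)\sum_{v\ne u}F_{uv}\,\sigma_j(v)\,\mathbf 1[\pi_j(v)=\pi_j(u)].$$
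In row $u$, call *heavy* the $s$ indices $v\neq u$ with largest $|F_{uv}|$ (all of them if there are fewer). Call the other indices $v\ne u$ *light*. Put $t_u^2=\sum_{v\text{ light}}F_{uv}^2$, so that $\sum_ut_u^2\le\Delta_s(F)^2$.

*One node.* In a given round, some heavy index shares the colour of $u$ with probability at most $1/16$. The light part of $Z_{j,u}$ has second moment $t_u^2/(16s)$, so its square exceeds $t_u^2/s$ with probability at most $1/16$. If $\xi_u^2>t_u^2/s$, one of these events occurs in at least half of the rounds. Therefore
$$\mathbb P(\xi_u^2>t_u^2/s)\le2^r8^{-r/2}=2^{-r/2}.\tag{5}$$
Moreover $\xi_u^2\le(\sum_v|F_{uv}|)^2\le n$ always.

*Covariances.* The errors $\xi_u$ share the same randomness, so (5) alone is not enough. Let $\Phi_v$ act on random variables by reversing $\sigma_j(v)$ in all rounds at once. The operators $D_v=(I-\Phi_v)/2$ are commuting orthogonal projections on $L^2$.

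The median is an odd function, so $D_u\xi_u=\xi_u$. This gives $\mathbb E\xi_u=0$, and also
$$\langle D_v\xi_u,D_u\xi_v\rangle=\langle D_u\xi_u,D_v\xi_v\rangle=\langle\xi_u,\xi_v\rangle .$$
By Cauchy–Schwarz,
$$\operatorname{Var}\hat t\le\sum_{u,v}\mathbb E(D_v\xi_u)^2.\tag{6}$$

For $v\ne u$, let $I_{uv}$ indicate that $u$ and $v$ share a colour in some round. Then $\mathbb EI_{uv}\le r/(16s)$, and $D_v\xi_u=0$ when $I_{uv}=0$.

The median is 1-Lipschitz for the maximum norm, so $|D_v\xi_u|\le|F_{uv}|I_{uv}$. The light indices of row $u$ thus contribute at most $rt_u^2/(16s)$ to (6).

For a heavy index, we use $D_v\xi_u=D_v(I_{uv}\xi_u)$, which gives $\mathbb E(D_v\xi_u)^2\le\mathbb E[I_{uv}\xi_u^2]$. By (5), the heavy indices and $v=u$ together contribute at most
$$\mathbb E\Big[\Big(1+\sum_{v\text{ heavy}}I_{uv}\Big)\xi_u^2\Big]\le\Big(1+\frac r{16}\Big)\frac{t_u^2}{s}+n^22^{-r/2}.$$
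Summing over $u$ and using $1+r/8\le r$ finishes the proof. ∎

**Consequence.** The variance of the usual estimator is governed by $\|F\|_F^2$. In (4), the $s$ largest entries of every row drop out, although we never learn where they are.

### 3.2. A sharp filter with nearly sparse rows

For a symmetric matrix $X$, let $n_+(X)$ count the eigenvalues that are at least $\gamma$, and let $n_-(X)$ count those greater than $-\gamma$. Put $a=\gamma/(10C_0)$, so that $2a=c\varepsilon$ for an absolute constant $c>0$.

**Proposition 2.** *Let $X$ be symmetric of size $n\le N$ with $\|X\|_{\rm abs}\le1$, and let $k\ge1$ be an integer. By filtering $O(\ell^3\min\{k,n^{1-c\varepsilon}\})$ signals with one polynomial in $X$ of degree $O(\ell/\varepsilon)$, one obtains w.h.p. an integer $\nu$ such that*
$$\min\{n_+(X),k\}\le\nu\le n_-(X).$$

*Proof.* *The filter.* We start from a polynomial of low degree and correct it where it is already close to $0$ or $1$. Put $\zeta=1/(100N)$ and
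$$\chi_\pm(x)=h_{\gamma/4,\zeta}(x\mp3\gamma/4).$$
Let $g=h_{\gamma/2,\,n^{-a}}$ if $n^a>2$, and $g=0$ otherwise. Define
$$f=\chi_++(1-\chi_+)\,\chi_-\,g,\qquad F=f(X).$$
On $[-1,1]$ we have $0\le f\le1$. Also $f\ge1-\zeta$ on $[\gamma,1]$ and $f\le2\zeta$ on $[-1,-\gamma]$. Hence
$$n_+(X)-\tfrac1{50}\le\operatorname{tr}F\le n_-(X)+\tfrac1{50}.\tag{7}$$

*Its rows.* We claim that
$$\Delta_s(F)^2\le20\,n^{1-2a}\qquad\text{whenever }s\ge n^{1-2a}.\tag{8}$$
If $n^a\le2$, this follows from $\|F\|_F^2\le n$. Otherwise, write
$$f-g=\chi_+(1-g)-(1-\chi_+)(1-\chi_-)g .$$
Both products are nonnegative on $[-1,1]$. The first is at most $n^{-a}$ for $x\ge\gamma/2$ and at most $\zeta$ elsewhere. The second is at most $n^{-a}$ for $x\le-\gamma/2$ and at most $\zeta$ elsewhere. Since $\zeta\le n^{-a}$, we get
$$\|F-g(X)\|_F^2\le n^{1-2a}.$$
The degree of $g$ is at most $(\ln n)/5$, so (3) gives $\|g(X)\|_{\rm abs}\le3n^{1/4}$. By (2), and because $a\le1/8$,
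$$\Delta_s(g(X))^2\le9n^{3/2}/s\le9n^{1/2+2a}\le9n^{1-2a}.$$
The triangle inequality proves (8).

*The estimate.* Let $r$ be the least odd integer at least $6\log_2n+14$, and let $s=\lceil2560\,r\min\{k,n^{1-2a}\}\rceil$. If the minimum is $n^{1-2a}$, use (8). If it is $k$, use $\Delta_s(F)^2\le\|F\|_F^2\le\operatorname{tr}F$. In both cases Proposition 1 gives
$$\operatorname{Var}\hat t\le\frac{V}{64},\qquad V=\max\Big\{1,\frac{\operatorname{tr}F}{2k}\Big\}.$$
By Chebyshev's inequality, $|\hat t-\operatorname{tr}F|\le\sqrt V/4$ with probability at least $3/4$. The median of $O(\ell)$ independent copies satisfies the same bound w.h.p. Round this median to the nearest integer, and let $\nu$ be the smaller of that integer and $k$.

If $\operatorname{tr}F\le2k$, the error is at most $1/4$, and (7) places the rounded value in $[n_+(X),n_-(X)]$. If $\operatorname{tr}F>2k$, the median exceeds $k$, so $\nu=k\le n_-(X)$. ∎

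**Consequence.** When $X$ has no eigenvalue in $(-\gamma,\gamma)$, taking $k=n$ counts its positive eigenvalues exactly from $\tilde O(n^{1-c\varepsilon})$ signals. The lower bound of [8] does not apply, because of the hypothesis on $\|X\|_{\rm abs}$.

### 3.3. Shrinking the graph to the size of its heat trace

Proposition 2 has additive accuracy, whereas $\lambda_k/\lambda_N$ may be tiny. The next result converts relative accuracy into additive accuracy and reduces the dimension. Nonnegativity is maintained until the last step, which is what controls $\|\cdot\|_{\rm abs}$.

**Proposition 3.** *Given $\lambda>0$ with $|\ln\lambda|=O(\ell)$, one can compute w.h.p., in time $\tilde O(|\mathcal E|)$, a symmetric matrix $X$ of size $n\le N$ with $n=\tilde O(\Theta(\lambda/2))$. It has $\tilde O(n)$ nonzero entries, satisfies $\|X\|_{\rm abs}\le1$, and*
$$\mathcal N(e^{-\delta}\lambda)\le n_+(X)\le n_-(X)\le\mathcal N(e^{\delta}\lambda).\tag{9}$$

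*Proof.* **Step 1: a nonnegative low-pass filter.** Put
$$q=\lceil2\ln N\rceil\ge2,\qquad\mu=(q-1)\lambda,\qquad\psi(x)=\frac{x}{2(x+\mu)}.$$
Attach to each node $v$ a new leaf, by an edge of weight $\mu M_{vv}$. The Schur complement onto the leaves is
$$L'=\mu M-\mu^2M(L+\mu M)^{-1}M=2\mu\,M^{1/2}\psi(A)M^{1/2}.$$
Apply (T2) with $\alpha=\delta/12$, and set
$$T=I-\frac1{2\mu}M^{-1/2}\tilde LM^{-1/2},\qquad H=T^{8q}.$$
We store $T$, which has $\tilde O(N)$ nonzero entries, and never form $H$.

By Courant–Fischer, the $i$-th largest eigenvalue of $T$ is $1-\theta_i\psi(\lambda_i)$ with $|\theta_i-1|\le\alpha$. Thus $0\prec T\preceq I$, and the diagonal of $T$ is positive. Its off-diagonal entries are nonnegative because $\tilde L$ is a Laplacian. The eigenvalues of $H$, in decreasing order, are
$$\kappa_i=\varphi(z_i),\qquad z_i=2q\,\theta_i\psi(\lambda_i),\qquad\varphi(z)=\Big(1-\frac z{2q}\Big)^{8q}.$$

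We have $2q\psi(\lambda)=1$. For $x\le2\lambda$ we also have $d\ln\psi/d\ln x=\mu/(x+\mu)\ge1/3$. Therefore

- if $\lambda_i\le e^{-\delta}\lambda$, then $z_i\le(1+\alpha)e^{-\delta/3}\le1-\delta/6$;
- if $\lambda_i>e^{\delta}\lambda$, then $z_i\ge(1-\alpha)e^{\delta/3}\ge1+\delta/6$.

The function $\varphi$ decreases on $[0,2q]$. On $[0,25/24]$ it satisfies $|\varphi'|\ge4\varphi\ge4e^{-5}$. With $\tau=\varphi(1)\in[e^{-5},e^{-4}]$, we obtain
$$\lambda_i\le e^{-\delta}\lambda\ \Rightarrow\ \kappa_i\ge\tau+4\gamma,\qquad\lambda_i>e^{\delta}\lambda\ \Rightarrow\ \kappa_i\le\tau-4\gamma.\tag{10}$$

Finally, $\kappa_i\le e^{-4z_i}\le\exp(-3q\lambda_i/(\lambda_i+\mu))$. Treating $\lambda_i\le q\lambda/2$ and $\lambda_i>q\lambda/2$ separately gives
$$\kappa_i\le e^{-2\lambda_i/\lambda}+N^{-2},\qquad\text{so}\qquad1\le\operatorname{tr}H\le2\Theta(\lambda/2).\tag{11}$$

**Step 2: sampling nodes.** Let $w_v=T^{4q}e_v$, so that $H=\sum_vw_vw_v^\top$ and $H_{vv}=\|w_v\|^2$. Filter $O(\ell)$ Gaussian signals by $T^{4q}$. By the Johnson–Lindenstrauss lemma, this gives w.h.p. estimates with $H_{vv}\le\hat H_v\le2H_{vv}$ for all $v$.

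Keep each node independently with probability
$$p_v=\min\{1,\ C\ell\gamma^{-2}\hat H_v\}.$$
By (11) and a Chernoff bound, the number $n$ of kept nodes is $\tilde O(\Theta(\lambda/2))$ w.h.p. Let $P$ be the $N\times n$ matrix with a column $e_v/\sqrt{p_v}$ for each kept node, and put
$$B=P^\top HP .$$
This matrix is entrywise nonnegative. It has the same nonzero eigenvalues as $\sum_{v\text{ kept}}w_vw_v^\top/p_v$, whose mean is $H$.

Terms with $p_v=1$ are deterministic. Every other term, once centred, has norm at most $H_{vv}/p_v\le\gamma^2/(C\ell)$. Their second moments sum to at most $\gamma^2H/(C\ell)$ in the semidefinite order. By (T4) and Weyl's inequality, the eigenvalues of $B$, padded with zeros, are within $\gamma$ of the $\kappa_i$. In particular $\|B\|\le3/2$.

**Step 3: sampling entries.** The matrix $B$ may be dense, so we sparsify it without forming it. Compute
$$y=\sum_{j=0}^{J}(B/2)^j\mathbf 1,$$
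where $J=O(\ell)$ satisfies $(3/4)^{J+1}\sqrt n\le1$. Entrywise, $y\ge\mathbf 1$ and
$$By=2\big(y-\mathbf 1+(B/2)^{J+1}\mathbf 1\big)\le2y .$$
Let $S=\sum_u(By)_u/y_u\le2n$. Draw an ordered pair $(u,v)$ with probability $B_{uv}y_v/(Sy_u)$, and form
$$Y=S\,\frac{y_uy_v}{y_u^2+y_v^2}\,\big(e_ue_v^\top+e_ve_u^\top\big).$$
Adding the contributions of $(u,v)$ and $(v,u)$ shows that $\mathbb EY=B$. Also $\|Y\|\le S$, and $\mathbb EY^2$ is diagonal with
$$(\mathbb EY^2)_{uu}=SB_{uu}+S\sum_{v\ne u}B_{uv}\frac{y_uy_v}{y_u^2+y_v^2}\le S\,\frac{(By)_u}{y_u}\le4n .$$
Let $\tilde B$ be the average of $\lceil4Cn\ell\gamma^{-2}\rceil$ independent copies of $Y$. It is entrywise nonnegative, and (T4) gives $\|\tilde B-B\|\le\gamma$ w.h.p.

It remains to draw the pairs. The matrix with entries $B_{uv}y_v/y_u$ is a product $G_1\cdots G_m$ of $m=8q+2$ explicit, sparse, nonnegative matrices. Compute $b_m=\mathbf 1$ and $b_{j-1}=G_jb_j$. Draw $u_0$ with probability $b_0(u_0)/S$. Then draw $u_1,\dots,u_m$ in turn, with transition probabilities
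$$G_j(u_{j-1},u_j)\,b_j(u_j)/b_{j-1}(u_{j-1}).$$
These probabilities telescope, so $(u_0,u_m)$ has the required law. After $\tilde O(N)$ operations to tabulate cumulative sums, each draw costs $\tilde O(1)$.

**Step 4: centring.** Put $X=(\tilde B-\tau I)/2$. Since $\tilde B$ is nonnegative,
$$\|X\|_{\rm abs}\le(\|\tilde B\|+\tau)/2\le1 .$$
The eigenvalues of $\tilde B$, padded with zeros and sorted, are within $2\gamma$ of the $\kappa_i$. The padding affects neither count, as $\tau>2\gamma$. So (10) gives (9). Every step takes $\tilde O(|\mathcal E|)$ operations. ∎

## 4. Accelerated spectral estimation

### 4.1. Algorithm

The input is the graph, the masses, $\varepsilon$ and an index $k\ge2$. For $j=0,1,2,\dots$:

1. Set the trial cut-off $x_j=e^{j\delta}/(2N^2U^2)$.
2. Build the matrix $X$ of Proposition 3 for $\lambda=x_j$.
3. Filter sparse random signals as in Proposition 2 to obtain an integer $\nu_j$.
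4. Stop if $\nu_j\ge k$.

Return $\tilde\lambda_1=0$. For $2\le i\le k$, return $\tilde\lambda_i=x_j$, where $j$ is the first index with $\nu_j\ge i$.

### 4.2. Complexity considerations

**Theorem 1.** *Consider a connected graph with weights and masses in $[1/U,U]$. Let $2\le k\le N$, $\varepsilon\in(0,1]$ and $K=\Theta(\lambda_k)$. With high probability, the algorithm returns numbers satisfying*
$$(1-\varepsilon)\lambda_i\le\tilde\lambda_i\le(1+\varepsilon)\lambda_i\qquad(1\le i\le k)$$
*within $\tilde O(|\mathcal E|+K\min\{k,K^{1-c\varepsilon}\})$ operations. In particular, it approximates all $N$ eigenvalues within $\tilde O(|\mathcal E|+N^{2-c\varepsilon})$ operations.*

*Proof.* There are $O(\ell/\varepsilon)$ cut-offs below $2\lambda_N$. By Propositions 2 and 3, w.h.p. each of them satisfies
$$\min\{\mathcal N(e^{-\delta}x_j),k\}\le\nu_j\le\mathcal N(e^\delta x_j).\tag{12}$$
The loop therefore stops at the latest when $x_j\ge e^\delta\lambda_k$. Also $\nu_0\le1$, because $e^\delta x_0<\lambda_2$.

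Fix $2\le i\le k$, and let $j\ge1$ be the first index with $\nu_j\ge i$. The upper bound in (12) gives $\lambda_i\le e^\delta x_j$. The lower bound at $j-1$ gives $\lambda_i>e^{-2\delta}x_j$. Hence
$$\tilde\lambda_i/\lambda_i\in[e^{-\varepsilon/4},e^{\varepsilon/2}]\subset[1-\varepsilon,1+\varepsilon].$$

Every cut-off used is thus at most $2\lambda_k$. So every matrix $X$ has size $n=\tilde O(K)$ and $\tilde O(K)$ nonzero entries. Step 2 costs $\tilde O(|\mathcal E|)$. Step 3 filters $\tilde O(\min\{k,K^{1-c\varepsilon}\})$ signals, at a cost $\tilde O(K)$ each. ∎

**Note on the size of $K$.** The algorithm does not need to know $K$, which always lies in $[k/e,N]$. Two common situations give $K=O(k)$:

- If $\lambda_i\ge b\lambda_k(i/k)^{p}$ for all $i>k$, with constants $b,p>0$, then $K\le k+k\int_0^\infty e^{-bx^p}dx$. This is the growth given by a Weyl law in any fixed dimension.
- If $\lambda_{k+1}\ge\lambda_k\ln N$, then $K\le k+1$.

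In both cases (1) becomes $\tilde O(|\mathcal E|+k^{2-c\varepsilon})$, which is nearly linear for every $k\le\sqrt{|\mathcal E|}$.

### 4.3. Graphs of fixed dimension

Call the graph *$(d,\Lambda)$-dimensional*, with $\Lambda\ge1$, if $\lambda_N\le2$ and the following hold:

- every ball of radius $\rho\ge1$ in the hop distance has at most $\Lambda\rho^d$ nodes;
- $(e^{-tA})_{vv}\le\Lambda(t^{-d/2}+1/N)$ for all nodes $v$ and all $t>0$.

The model case is the normalized Laplacian of a cube in $\mathbb Z^d$, with weights between two positive constants.

**Theorem 2.** *Fix $d$. Given $\Lambda$ and a $(d,\Lambda)$-dimensional graph as in Section 2.1, all $N$ eigenvalues can be approximated within a factor $1\pm\varepsilon$, w.h.p., using $\tilde O(\Lambda^2|\mathcal E|)$ operations. The exponent hidden in $\tilde O$ depends on $d$.*

*Proof.* It suffices to obtain (12) at this cost for each trial cut-off $\lambda\le4$. In the proof of Proposition 3, use the exact matrix
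$$T=I-\psi(A)=(I+R)/2,\qquad R=\mu(A+\mu I)^{-1}.$$
Skip Step 3 and put $X=(B-\tau I)/2$. Then $\|X\|\le1$ and (9) holds as before. The matrix $F=h_{\gamma,\zeta}(X)$, with $\zeta=1/(100N)$, satisfies (7).

Since $T\succeq I/2$, we have $p_v\ge H_{vv}\ge2^{-8q}$, so $\|P\|\le N^{O(1)}$. Together with (3), this shows that a perturbation of $R$ of a suitable size $\omega=\exp(-\tilde O(1))$ changes $F$ by at most $1/N$ in operator norm.

Chebyshev iteration approximates $R$ within $\omega$ by a polynomial in $A$ of degree $O((1+\mu^{-1/2})\ln(1/\omega))$. As $\mu\ge\lambda$, the matrix $F$ is within $1/N$ of a matrix whose $(u,v)$ entry vanishes beyond a hop distance $\rho=\tilde O(\lambda^{-1/2})$.

Now $H$ is a function of $A$, so (11) gives $H\preceq e^{-2A/\lambda}+N^{-2}I$. The expected number of kept nodes in a ball of radius $\rho$ is therefore at most
$$\tilde O(1)\sum_{v\in\text{ball}}H_{vv}\le\tilde O(1)\big(\Lambda^2\rho^d\lambda^{d/2}+\Lambda+1\big)=\tilde O(\Lambda^2).$$
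By a Chernoff bound, w.h.p. every such ball contains at most $s=\tilde O(\Lambda^2)$ kept nodes. Then $\Delta_s(F)^2\le n/N^2\le1$.

Take $r$ as in Proposition 2, and increase $s$ to at least $128r$. Proposition 1 gives $\operatorname{Var}\hat t\le1/64$. Repeating and rounding yields (12) from $\tilde O(\Lambda^2)$ signals.

Each signal needs $\tilde O(1)$ products with $R$, which we perform by (T3) with accuracy $\exp(-\tilde O(1))$. The estimate (4) changes by at most $n$ times the largest error in a filtered entry. So these errors are negligible, as they are for the estimates of $H_{vv}\ge N^{-O(1)}$. ∎

## 5. Results for clustering and sparse matrices

In this section, $c'>0$ is an absolute constant.

### 5.1. Spectral clustering distances from $k$ alone

Let $H_{\lambda_k}$ be the orthogonal projector onto the first $k$ eigenvectors of $A$. The spectral clustering distances are $D_{uv}=\|H_{\lambda_k}(e_u-e_v)\|$. We can now bound the cost of estimating them, including the search for the cut-off.

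**Corollary 1.** *Let $2\le k<N$ and suppose that $\lambda_{k+1}\ge(1+\varepsilon)\lambda_k$. Given $k$ and $\varepsilon$, one can compute w.h.p. feature vectors $\tilde f_u$ of dimension $O(\ell/\varepsilon^2)$ such that*
$$\big|\,\|\tilde f_u-\tilde f_v\|-D_{uv}\big|\le\varepsilon D_{uv}+N^{-\beta}\qquad\text{for all }u,v,$$
*using $\tilde O(|\mathcal E|+K\min\{k,K^{1-c'\varepsilon}\})$ operations.*

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/10$, and set $\lambda_c=(1+\varepsilon/2)\tilde\lambda_k$. Then
$$1+0.35\varepsilon\le\lambda_c/\lambda_k\le1+0.65\varepsilon .$$
The matrix $Z=2\lambda_c(A+\lambda_cI)^{-1}-I$ has norm at most $1$. Its eigenvalues are at least $\varepsilon/11$ on the first $k$ eigenvectors and at most $-\varepsilon/11$ on the others. So $h_{\varepsilon/11,\omega}(Z)$ is within $\omega$ of $H_{\lambda_k}$.

As shown in [1], filtering $O(\ell/\varepsilon^2)$ suitably normalized Gaussian signals by $H_{\lambda_k}$ preserves all the $D_{uv}$ within $1\pm\varepsilon$. The matrix of these signals has norm $O(\sqrt N)$ w.h.p. Using instead $h_{\varepsilon/11,\omega}(Z)$ with $\omega=N^{-\beta-1}/C$, applied through (T3), adds an error of at most $N^{-\beta}$. This filtering costs $\tilde O(|\mathcal E|)$. ∎

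### 5.2. The number of clusters

When $k$ is unknown, it is commonly chosen as the number of eigenvalues below a gap. Suppose that $[e^{-\delta}\lambda,e^\delta\lambda]$ lies between two consecutive positive eigenvalues. Then the two ends of (9) coincide. Propositions 2 and 3, with $k=N$, return $\mathcal N(\lambda)$ *exactly*, w.h.p., in $\tilde O(|\mathcal E|+\Theta(\lambda/2)^{2-c\varepsilon})$ operations.

### 5.3. General symmetric matrices

**Corollary 2.** *Let $Y$ be a real symmetric $N\times N$ matrix with $z$ nonzero entries and absolute row sums at most $1$. All its eigenvalues can be approximated within an additive error $\varepsilon$, w.h.p., using $\tilde O(z+N^{2-c'\varepsilon})$ operations.*

*Proof.* Delete the entries of modulus below $\varepsilon/(2N)$. This moves the eigenvalues by at most $\varepsilon/2$.

Build a graph with two nodes $u^+,u^-$ for each index $u$. For $u\ne v$ with $Y_{uv}>0$, add the edges $u^+v^+$ and $u^-v^-$. If $Y_{uv}<0$, add $u^+v^-$ and $u^-v^+$ instead. Give these edges weight $|Y_{uv}|$. Join $u^+$ to $u^-$ with weight
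$$\tfrac12\Big(4-Y_{uu}-\sum_{v\ne u}|Y_{uv}|\Big)\ge\tfrac32 .$$
On signals with $x(u^-)=x(u^+)$, the Laplacian has eigenvalues in $[0,2]$. On signals with $x(u^-)=-x(u^+)$, it acts as $4I-Y$, with eigenvalues in $[3,5]$. The upper half of its spectrum therefore determines that of $Y$.

Adding a path through all nodes, with weights $\varepsilon/20$, makes the graph connected and moves the eigenvalues by at most $\varepsilon/5$. Apply Theorem 1 with $M=I$, $U=O(N/\varepsilon)$ and accuracy $\varepsilon/30$. ∎

**Consequence.** Suppose also that $z=O(N)$ and that the nonzero eigenvalues of $Y$ have modulus at least a known positive constant. Then its rank and inertia are found exactly in truly subquadratic time. Krylov methods such as Wiedemann's [22] use order $N^2$ operations for the rank.

## 6. Conclusion

The eigenvalue $\lambda_k$ can be approximated, at its exact index, without computing $k$ eigenvectors. For fixed accuracy, medians of filtered sparse signals approximate the whole spectrum of any sparse graph in subquadratic time. After a reduction to the size of the heat trace, the cost is nearly linear whenever $K\le\sqrt{|\mathcal E|}$, and for all $k$ on graphs of fixed dimension.

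These results are asymptotic and assume exact arithmetic. Our constant $c$ is very small, and we have not tried to optimize it. We also do not know whether the exponent must tend to $2$ as $\varepsilon\to0$. By the reduction in Corollary 2, a nearly linear bound for all graphs and every fixed $\varepsilon$ would give the rank of every sparse matrix as in Section 5.3 in nearly linear time.
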